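# Randomised stacking of interventions: exact convergence to equitable risk at optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores are often passed to expert agents, who respond with interventions of unknown effect. Liley (2021) proposed 'stacking' such interventions, and showed that if they are well-intentioned then outcome risk almost converges to an equivocal value. That guarantee needs exact risk estimates, gives no rate, and leaves an error as large as the worst overshoot of a single intervention.

We show that randomising which scores are acted upon gives exact convergence, at a geometric rate, under the same assumptions. Every score issued is still a true risk, and neither the intervention nor the equivocal value need be known. No unrandomised scheme can guarantee convergence.

We then remove the need for exact estimates. After $e$ binary outcomes at a given covariate value, our scheme almost surely has risk within $O\{(\log\log e/e)^{1/2}\}$ of the equivocal value. It issues $O(\log e)$ scores per sample, each accurate to $O\{(\log\log e/e)^{1/3}\}$. We prove that all three orders are optimal. Finally, we give bounds under drift which have no overshoot term and allow the drift to continue indefinitely.

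## 1 Introduction

A risk score estimates the probability of an adverse outcome $Y\in\{0,1\}$ from covariates $X$. It is usually given to an agent, such as a doctor, who decides what to do about it. The analyst chooses the score, but neither controls nor observes the response.

Liley (2021) showed that the analyst can nonetheless steer risk. Scores are refitted in successive epochs, and agents act on every score fitted so far, in order. Suppose that scores above some equivocal value $\rho_{eq}$ prompt actions which lower risk, and that scores below it prompt the reverse. The main result of that paper is that the risk for each initial covariate value is then asymptotically confined to an interval around $\rho_{eq}$.

The interval does not shrink with time. Its width is set by how far one intervention can carry risk past $\rho_{eq}$, and an agent who prescribes a fixed treatment above a threshold may overshoot by the same amount forever. The analyst could try to soften the response by distorting scores. This would abandon the principle that agents are shown real risks, and against a threshold response it would not work.

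We instead vary the *probability* that a score is acted upon. In the simplest version, the only change to the original algorithm is the following instruction to the analyst:

> Pass the score fitted in epoch $e$ to the agent with probability $1/(e+1)$, independently for each sample.

This already gives exact convergence (Theorem 1). An adaptive choice of probabilities gives a geometric rate, with no continuity or contraction condition and no bound on overshoot (Theorem 2).

Our principal result concerns the case in which risks must be learned from binary outcomes. Here two aims conflict. The first score in a stack can be kept accurate only by observing some untreated samples, and leaving samples untreated moves risk away from $\rho_{eq}$. We find the optimal almost-sure orders for risk, score accuracy and stack length, and attain them with a single algorithm (Theorems 3 and 4).

Section 2 reviews earlier work and Section 3 sets out notation and algorithms. Section 4 treats exact risk estimates, and Section 5 treats estimation error and drift. Section 6 gives a worked example. All proofs are in Supplementary Section S1.

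## 2 Related work

Stacking first appeared as 'successive adjuvancy' in the preprint version of Liley et al. (2021), which proves convergence for one modifiable covariate under a derivative condition. Liley (2021, Theorems 1 and 2) obtained almost-convergence for general well-intentioned interventions. Theorem 3 of that paper gives full convergence if each step is assumed to be a contraction. These are the closest results to ours, and we know of no later strengthening. The model, and the requirement that scores be true risks, are taken from this work.

Haidar-Wehbe et al. (2022) update scores using a holdout set of samples who receive no score, and bound the cumulative cost under drift. Our cube-root lower bound reflects the same tension between holding out and treating, in a different model.

In performative prediction (Perdomo et al., 2020), one seeks a model which is optimal for the distribution it induces. Perdomo (2025) and Farina and Perdomo (2026a) showed that randomised predictors remove the need for continuity assumptions. Farina and Perdomo (2026b) find stable mixtures with logarithmically many deployments. Randomisation plays a similar part here. Stability does not, however, bring risk to an equivocal value, and we require accurate scores even in exploratory deployments.

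Several of our tools are standard. Algorithm 1 applies the averaging of Mann (1953), with step sizes in the style of Robbins and Monro (1951), to the law of the covariates. Bisection with noisy signs is studied by Karp and Kleinberg (2007), Frazier et al. (2016) and Yu et al. (2025). There the learner may query any point, whereas we may issue a score only to samples whose risk is close to it. Exploration by mixing an unknown action with a safe one is familiar from constrained bandits (Khezeli and Bitar, 2019; Pacchiano et al., 2020). In our setting no safe action is given, and the constraint is two-sided and centred on an unknown value.

Iterated-logarithm lower bounds go back to Farrell (1964). Our Lemma S3 adapts the idea of accumulating errors over a sequence of tests, as in Duchi and Haque (2024); see also Kirichenko and Grünwald (2020).

## 3 Setup

### 3.1 Timing

Epochs are indexed by $e=0,1,\dots$. In each epoch a fresh sample arrives with covariates $X_e(0)\in\Xi$. Interventions change these to $X_e(1)$, which is not observed. We then observe $Y_e\sim\mathrm{Bernoulli}[f_e\{X_e(1)\}]$, where $f_e:\Xi\to(0,1)$. Until Section 5.2 we take $f_e=f$.

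An agent given a score $s\in[0,1]$ changes covariates $\xi$ to $g(s,\xi)$. This map may be random, with fresh randomness at each use. Both $f$ and $g$ are unknown, and all maps are taken to be measurable. We fix an initial value $X_e(0)=x$ and usually suppress it. Each algorithm is applied separately at each $x$.

### 3.2 Preliminaries and algorithms

A *word* is a finite sequence of scores $w=(s_1,\dots,s_m)$, acted upon in order. Its risk is
$$R(w)=\mathbb E\, f\big[g(s_m,\dots g(s_1,x)\dots)\big].$$
The empty word has risk $R(\emptyset)=f(x)$. We write $ws$ for $w$ followed by the score $s$.

A *stack* is an instruction built from $\emptyset$ by finitely many uses of two operations:

- **Appending.** $Ps$ means 'carry out $P$, then act on the score $s$'.
- **Mixing.** $(1-a)P+aQ$ means 'toss a coin, and carry out $Q$ with probability $a$ and $P$ otherwise'.

A stack $P$ thus produces a random word $W$, and we set $R(P)=\mathbb E R(W)$. Its *depth* $\operatorname{dep}(P)$ is the greatest possible length of $W$. Its *score error* is defined by $\operatorname{err}(\emptyset)=0$ and
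$$\operatorname{err}(Ps)=\max\{\operatorname{err}(P),|s-R(P)|\},\qquad \operatorname{err}\{(1-a)P+aQ\}=\max\{\operatorname{err}(P),\operatorname{err}(Q)\}.$$
So $\operatorname{err}(P)=0$ means that each score equals the current risk among the samples which reach that point of the instruction.

A *protocol* chooses the stack $P_e$ for epoch $e$ from earlier observations. The true risk in that epoch, given the past, is
$$\rho_e^o(x)=\mathbb P\{Y_e=1\mid X_e(0)=x\}=R(P_e).$$
We write $\rho_e(x)\in[0,1]$ for a fitted estimate of it. The algorithm of Liley (2021) is $P_0=\emptyset$, $P_{e+1}=P_e\,\rho_e(x)$. Our first algorithm thins it.

> **Algorithm 1 (thinned stacking).** Fix $a_e\in[0,1]$ with $a_e\to0$ and $\sum_e a_e=\infty$. Set $P_0=\emptyset$ and
> $$P_{e+1}=(1-a_e)P_e+a_e\,\{P_e\,\rho_e(x)\}.$$

Our second algorithm is a search. For $\eta\ge0$, an *$\eta$-test* of a stack $P$ returns a score $s$ with $|s-R(P)|\le\eta$, and a verdict $\sigma\in\{-1,0,1\}$ on the effect $D=R(P)-R(Ps)$, such that
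$$\sigma\ne0\ \Rightarrow\ \sigma D>\eta,\qquad\qquad \sigma=0\ \Rightarrow\ |D|\le5\eta. \tag{1}$$
For instance, suppose $s$ and $s'$ estimate $R(P)$ and $R(Ps)$ to within $\eta$. We may then take $\sigma=\operatorname{sgn}(s-s')$ if $|s-s'|>3\eta$, and $\sigma=0$ otherwise.

> **Algorithm 2 (stack and bisect, at tolerance $\eta$).**
> 1. Test $w_0=\emptyset$ and call the verdict $\sigma_*$. If $\sigma_*=0$, return $\emptyset$. Otherwise call a tested stack *accepted* if its verdict is $\sigma_*$, and *rejected* if not.
> 2. While $w_j$ is accepted, with score $s$, put $w_{j+1}=w_js$ and test it. Let $w_m$ be the first rejected word.
> 3. Put $M_a=(1-a)w_{m-1}+aw_m$ and $[a_-,a_+]=[0,1]$. While $a_+-a_->\eta$, test $M_a$ at the midpoint $a$. Set $a_-=a$ if it is accepted and $a_+=a$ otherwise.
> 4. Return $M_{a_-}$.

At any stage, the *incumbent* is the most recently accepted stack, or $\emptyset$ if there is none.

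## 4 Convergence to equitable outcome

We use three assumptions, of which only the first is needed throughout. From here on we abbreviate $\rho_{eq}$ to $\theta$.

**Assumption 1 (well-intentioned interventions).** There are $\theta\in(0,1)$, $\gamma>0$ and a strictly increasing, locally Lipschitz $q:(0,1)\to\mathbb R$ such that, for every $x$, word $w$ and score $s$,
$$\operatorname{sgn}(s-\theta)\,\big[q\{R(w)\}-q\{R(ws)\}\big]\ \ge\ \gamma|s-\theta|,\qquad R(w\theta)=R(w). \tag{2}$$

This follows from Assumptions 1 and 2 of Liley (2021). Those impose the same condition on a class of covariate laws which contains the point masses and is closed under $g$, and which therefore contains the law produced by any word. We do not assume that (2) holds for mixtures of words.

**Assumption 2 (oracle).** $\rho_e(x)=\rho_e^o(x)$ for all $e$ and $x$.

**Assumption 3 (no drift).** $f_e=f$ for all $e$.

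To state rates, choose $b\in(0,1/2]$ with $\theta,f(x)\in[b,1-b]$. Let $L$ be a Lipschitz constant for $q$ on $[b/8,1-b/8]$, and put
$$\kappa=\frac b4\min\Big(\frac b8,\frac\gamma L\Big)\le\frac1{128},\qquad N(\eta)=\Big\lceil\frac1\kappa\log\frac1\eta\Big\rceil+\Big\lceil\log_2\frac1\eta\Big\rceil+4 .$$
The protocols in Theorems 1, 2 and 3 use none of $\theta,q,\gamma,b,\kappa$.

### 4.1 Unrandomised stacks

For deterministic $g$, Theorem 1 of Liley (2021) states that the original algorithm satisfies
$$\inf_{\xi:f(\xi)>\theta}f[g\{f(\xi),\xi\}]\le\liminf_e\rho_e(x)\le\theta\le\limsup_e\rho_e(x)\le\sup_{\xi:f(\xi)<\theta}f[g\{f(\xi),\xi\}]. \tag{3}$$
Theorem 2 of that paper is the analogue for random $g$. We first note that the gap in (3) cannot be closed by a finer analysis or by a different choice of scores.

**Proposition 1.** *Let $\Xi=\mathbb Z+\frac12$, $x=\frac12$, $f(\xi)=1/\{1+\exp(-\xi)\}$ and $g(s,\xi)=\xi-\operatorname{sgn}(s-\theta)$, with $\theta\in[0.45,0.55]$. Then Assumption 1 holds, and:*

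*(a) the outer bounds in (3) are attained, and every word has $|R(w)-\theta|>0.07$;*

*(b) a protocol which is not told $\theta$, and which only ever carries out words $w$ with $\operatorname{err}(w)\le0.05$, has $\rho_e^o(x)\to\theta$ almost surely for at most one value of $\theta$.*

Part (a) shows that coins are necessary. Part (b) shows that, when $\theta$ is unknown, some scores must be risks averaged over earlier coins. The scores of Liley (2021) average over the randomness of $g$ in the same way.

### 4.2 Randomised stacks

**Theorem 1.** *Suppose Assumptions 1–3 hold and Algorithm 1 is used. Then for every $x\in\Xi$ we have $\operatorname{err}(P_e)=0$ for all $e$, and*
$$\lim_{e\to\infty}\rho_e(x)=\theta .$$

To obtain a rate, we run Algorithm 2 with $\eta=0$, making one test per epoch. Deploy $P_0=\emptyset$. In epoch $e\ge1$, let $P$ be the next stack to be tested and $I$ the incumbent, and deploy
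$$P_e=(1-2^{-e})\,I+2^{-e}\,(Ps),\qquad s=R(P). \tag{4}$$
The values $R(P)$ and $R(I)$ are known from earlier epochs, since risk is linear under mixing. Hence $\rho_e(x)$ determines $R(Ps)$, which completes the test. If the search returns at step 1, we deploy $\emptyset$ thereafter.

**Theorem 2.** *Suppose Assumptions 1–3 hold and protocol (4) is used. Then for every $x\in\Xi$ and $e\ge0$ we have $\operatorname{err}(P_e)=0$, $\operatorname{dep}(P_e)\le e$ and*
$$|\rho_e(x)-\theta|\le3(1-\kappa)^{e/2}.$$
*Suppose also that, under the original algorithm, risk would first reach or cross $\theta$ in epoch $m<\infty$. Then $\operatorname{dep}(P_e)\le m+1$ for all $e$, and the law of $X_e(1)$ given $X_e(0)=x$ converges in total variation.*

The interval (3) is thus replaced by a single point. When the original algorithm would oscillate, our stack also stops growing.

## 5 Robustness

Protocol (4) relies heavily on the oracle, since it reads an effect from a very small fraction of samples. We now drop Assumption 2, and then Assumption 3.

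### 5.1 Robustness to error in estimation

Suppose that each epoch supplies just one sample with covariates $x$. The analyst sees the outcome $Y_e$ and the analyst's own coin tosses, and nothing else. With discrete covariates, $e$ simply counts the samples seen at $x$. Write
$$\ell_e=\frac{\log\log e}{e}.$$

**Theorem 3.** *There is a protocol (Algorithm 3, Section S1.5) such that, under Assumptions 1 and 3, almost surely for all sufficiently large $e$,*
$$|\rho_e^o(x)-\theta|\le C\ell_e^{1/2},\qquad \operatorname{err}(P_e)\le C\ell_e^{1/3},\qquad \operatorname{dep}(P_e)\le C\log e,$$
*where $C$ depends only on $\kappa$.*

These bounds cover every late epoch, including those used for exploration, and every score which might be issued in it.

The protocol periodically rebuilds its stack with more accurate scores. To reach score error $h$ it needs about $h^{-2}$ observations of stacks whose risk is far from $\theta$. It takes these with probability about $h$ per epoch, so that $e\approx h^{-3}$. On its own, this exploration would displace risk by about $h$. However, a score error of order $h$ is also enough to build stacks with risk above $\theta+h$ and below $\theta-h$. Mixing these for the remaining samples cancels the displacement, to within order $h^{3/2}\approx e^{-1/2}$.

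None of the three orders can be improved, even if $\theta$ and $g$ are known.

**Theorem 4.** *There are two families of systems, $\mathcal A$ and $\mathcal B$, satisfying Assumptions 1 and 3 with $\theta=1/2$, $q=\operatorname{logit}$, $\gamma=1/4$ and $b=1/5$. Within each family $g$ is fixed and deterministic. For every protocol:*

*(a) on some system in $\mathcal A$, with positive probability, infinitely many $e$ satisfy*
$$|\rho_e^o(x)-\theta|>\ell_e^{1/2}/400\quad\text{or}\quad\operatorname{err}(P_e)>1/10;$$

*(b) on some system in $\mathcal B$, with positive probability, infinitely many $e$ satisfy*
$$|\rho_e^o(x)-\theta|+\operatorname{err}(P_e)>\ell_e^{1/3}/40;$$

*(c) on every system in $\mathcal B$, every $e$ satisfies*
$$|\rho_e^o(x)-\theta|+\operatorname{err}(P_e)\ge2^{-\operatorname{dep}(P_e)}/5 .$$

By (a), even roughly accurate scores rule out a faster order for risk. Given that order for risk, (b) rules out a faster order for the scores. By (c), polynomial accuracy in both requires logarithmic depth.

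### 5.2 Robustness to drift

We now let $f_e$ vary, and compute risks and score errors in epoch $e$ using $f_e$. We treat the fitting procedure as a black box, so the following result applies to continuous covariates as well as discrete ones.

**Theorem 5.**

*(a) Suppose Assumption 1 holds for a reference function $f$, and Algorithm 1 is run with arbitrary fitted scores. Let $\eta=\limsup_e|\rho_e(x)-\rho^o_e(x)|$ and $\alpha=\limsup_e\|f_e-f\|_\infty$. Then*
$$\limsup_{e\to\infty}|\rho_e^o(x)-\theta|\le\eta+2\alpha .$$

*(b) Suppose Assumption 1 holds for every $f_e$ with the same $\theta,q,\gamma$, that $\theta,f_e(x)\in[b,1-b]$, and that $\|f_{e+1}-f_e\|_\infty\le v$. Let $\eta\in(0,b/2]$ and $N=N(\eta)$ satisfy $8vN\le\eta$. Suppose that, whenever $(1-\eta)I+\eta Q$ is deployed, the samples assigned to $Q$ yield an estimate of its current risk with error at most $\eta/2$. Then there is a protocol, depending only on $\eta$ and $N$, such that for all $e\ge2N$,*
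$$|\rho_e^o(x)-\theta|\le8\eta/\kappa,\qquad\operatorname{err}(P_e)\le3\eta/2,\qquad\operatorname{dep}(P_e)\le N .$$

Unlike Theorem 5 of Liley (2021), the bound in (a) involves neither $\gamma$ nor the overshoot. In particular, without drift, scores whose errors tend to zero at any speed give exact convergence.

Part (b) allows gradual drift with no reference function, a case which that paper leaves untreated. With exact estimates and small $v$, we may take $\eta$ of order $v\log(1/v)$. Risk and score errors then stay of this order forever, with depth $O\{\log(1/v)\}$.

## 6 Application

> **Scenario.** Patients have untreated risk $0.622$. A practitioner steps treatment up if shown a score above $0.45$, and down if shown a score below it. One step up lowers risk to $0.378$. The analyst knows neither the threshold nor the effect.

This is the system of Proposition 1 with $\theta=0.45$. Under the original algorithm, risk alternates between $0.622$ and $0.378$, while the list of scores grows without limit.

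Protocol (4) detects the reversal at its second test, and then bisects the proportion of patients who receive the first score. The successive midpoints have risks $0.500$, $0.439$, $0.469$, $0.454$, $0.446$, $0.450$. In the limit, about $70.4\%$ of patients receive one score and the rest receive none. No patient ever receives more than two.

## 7 Discussion

Well-intentioned interventions suffice for exact convergence of risk, provided the analyst may randomise. An oracle is not needed, and risk can be controlled to the same almost-sure order as that with which one Bernoulli mean can be estimated.

As in Liley (2021), the quantity equalised is the probability of the outcome given initial covariates. It now averages over the analyst's coins. Two samples with different tosses may face different risks, and Proposition 1 shows that this cannot be avoided in general. Whether such a lottery is acceptable will depend on the application.

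Theorem 3 learns separately at each covariate value. For continuous covariates, Theorem 5 converts the accuracy of a regression method into a guarantee on risk, but we have not found the optimal rates under smoothness assumptions. Nor have we optimised the dependence on $\kappa$.

## References

Duchi, J. C. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

Farina, G. and Perdomo, J. C. (2026a). The stability of online algorithms in performative prediction.

Farina, G. and Perdomo, J. C. (2026b). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35, 36–72.

Frazier, P. I., Henderson, S. G. and Waeber, R. (2016). Probabilistic bisection converges almost as quickly as stochastic approximation. arXiv:1612.03964.

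Haidar-Wehbe, S., Emerson, S. R., Aslett, L. J. M. and Liley, J. (2022). Holdout sets for safe predictive model updating. arXiv:2202.06374.

Karp, R. M. and Kleinberg, R. (2007). Noisy binary search and its applications. *ACM-SIAM Symposium on Discrete Algorithms*.

Khezeli, K. and Bitar, E. (2019). Safe linear stochastic bandits. arXiv:1911.09501.

Kirichenko, A. and Grünwald, P. (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

Liley, J. (2021). Stacking interventions for equitable outcomes. arXiv:2110.04163.

Liley, J., Emerson, S. R., Mateen, B. A., Vallejos, C. A., Aslett, L. J. M. and Vollmer, S. J. (2021). Model updating after interventions paradoxically introduces bias. *AISTATS*; extended preprint arXiv:2010.11530.

Mann, W. R. (1953). Mean value methods in iteration. *Proceedings of the American Mathematical Society* 4, 506–510.

Pacchiano, A., Ghavamzadeh, M., Bartlett, P. and Jiang, H. (2020). Stochastic bandits with linear constraints. arXiv:2006.10185.

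Perdomo, J. C. (2025). Revisiting the predictability of performative, social events. arXiv:2503.11713.

Perdomo, J. C., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. *International Conference on Machine Learning*.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics* 22, 400–407.

Yu, Y., Banerjee, M. and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.

# Supplementary Materials

## S1 Proofs

Throughout, $d(P)=|R(P)-\theta|$. The model is symmetric under replacing risks, scores and $\theta$ by their complements in $1$, and $q(u)$ by $-q(1-u)$.

### S1.1 Two lemmas

Call a stack $P$ *regular* if it has the law of $(1-a)w+aw'$ for some words $w,w'$ and $a\in[0,1]$, with both $R(w)$ and $R(P)$ in $[b/2,1-b/2]$. In particular, any word with risk in this interval is regular.

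**Lemma S1.** *Under Assumption 1, $R(P)-R(Ps)$ has the sign of $s-\theta$ for every stack $P$. If $P$ is regular, then $|R(P)-R(Ps)|\ge\kappa|s-\theta|$.*

*Proof.* The first claim holds for words by (2), and for stacks by averaging.

Let $\kappa_0=\min(b/8,\gamma/L)$, and consider a word $u$ with $R(u)\in[b/4,1-b/4]$. If $R(us)\in[b/8,1-b/8]$, then (2) gives $L|R(u)-R(us)|\ge\gamma|s-\theta|$. Otherwise $|R(u)-R(us)|\ge b/8$. In both cases
$$|R(u)-R(us)|\ge\kappa_0|s-\theta|.$$

Now let $P$ be regular, so that this bound applies to $w$. If $R(w')\in[b/4,1-b/4]$, it applies to $w'$ too, and we are done. If not, then
$$b/4\le|R(P)-R(w')|=(1-a)|R(w)-R(w')|\le1-a.$$
The effects on $w$ and $w'$ have the same sign, so the total effect has size at least $(b/4)\kappa_0|s-\theta|=\kappa|s-\theta|$. ∎

**Lemma S2.** *Suppose Assumption 1 holds and $0<\eta\le b/2$. Algorithm 2 makes at most $N(\eta)$ tests and returns a regular stack $S$ with $d(S)\le7\eta/\kappa$. The stack $S$, each tested stack $P$ and each extension $Ps$ have score error at most $\eta$ and depth at most $N(\eta)$. The sum of $d(P)$ over tested stacks is bounded by a constant depending only on $\kappa$.*

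*Proof.* The bound on score errors is immediate from the definition of a test. If $\sigma_*=0$, then Lemma S1 and (1) give $|s-\theta|\le5\eta/\kappa$. So $d(\emptyset)\le6\eta/\kappa$, and all the claims hold. By symmetry, we may now take $\sigma_*=1$.

*Accepted stacks.* If $P$ is accepted then $D>\eta$, so $s>\theta$ by Lemma S1. Hence
$$R(P)>\theta-\eta\qquad\text{for accepted }P. \tag{S1}$$
Write $r_j=R(w_j)$. If $w_j$ is accepted then $r_{j+1}<r_j-\eta$. All tested stacks therefore have risk at most $r_0\le1-b$. Together with (S1), this shows that accepted stacks are regular. For accepted $w_j$, Lemma S1 now gives
$$r_j-r_{j+1}\ge\kappa(s-\theta)\ge\kappa(r_j-\theta-\eta).$$
By induction, every word $w_j$ which is constructed satisfies
$$r_j-\theta-\eta\le(1-\kappa)^j. \tag{S2}$$

*Rejected stacks.* We claim that
$$R(P)\le\theta+6\eta/\kappa\qquad\text{for rejected }P. \tag{S3}$$
A rejected $P$ has the law of some $M_a$. If (S3) failed, we would have $R(P)\in(\theta,r_0]$, so $P$ would be regular. We would also have $s-\theta>5\eta/\kappa$, and so $D>5\eta$ by Lemma S1. By (1) the verdict would then be $1$, a contradiction.

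*Number of tests.* Let $J=\lceil\kappa^{-1}\log(1/\eta)\rceil$. If $w_0,\dots,w_{J+3}$ were all accepted, (S2) would give $r_J\le\theta+2\eta$. Then $r_{J+3}<\theta-\eta$, contradicting (S1). So $m\le J+3$. Step 3 makes $\lceil\log_2(1/\eta)\rceil$ tests, and no depth exceeds $m+1$. This proves the bounds on tests and depth.

*Accuracy.* Throughout step 3, $M_{a_-}$ satisfies the inequality in (S1) and $M_{a_+}$ satisfies that in (S3). The map $a\mapsto R(M_a)$ is 1-Lipschitz. Hence $\theta-\eta<R(S)\le\theta+6\eta/\kappa+\eta$, as required.

For the same reason, the $i$th midpoint has $d\le2^{-i}+6\eta/\kappa$. Accepted words have $d(w_j)\le(1-\kappa)^j+\eta$, and $d(w_m)\le1$. The sum over all tests is thus at most $1/\kappa+2+6\eta N(\eta)/\kappa$, and $\eta N(\eta)$ is bounded in terms of $\kappa$. ∎

The derivations of (S1)–(S3) remain valid when $\eta=0$.

### S1.2 Proposition 1 (necessity of randomisation)

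*Proof.* Since $\operatorname{logit}f(\xi)=\xi$, Assumption 1 holds with $q=\operatorname{logit}$ and $\gamma=1$. The original algorithm alternates between the states $\frac12$ and $-\frac12$. Their risks, $0.622\ldots$ and $0.377\ldots$, are the outer bounds in (3). No state has risk strictly between these values, which proves (a).

Each score in a word with score error at most $0.05$ is within $0.05$ of the risk of some state. It therefore lies outside $[0.45,0.55]$, and its effect is the same for every permitted $\theta$. So the law of the observations, and of the sequence $\rho_e^o(x)$, does not depend on $\theta$. This proves (b). ∎

### S1.3 Theorems 1 and 5(a) (thinned stacking)

*Proof.* Fix the realised sequence of fitted scores $s_e=\rho_e(x)$. Let $R$ denote risk under the reference function $f$, and put $r_e=R(P_e)$ and $\Delta=\limsup_e|s_e-r_e|$. We show that
$$\limsup_e|r_e-\theta|\le\Delta. \tag{S4}$$

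Given $\delta>0$, choose $E$ such that $|s_e-r_e|\le\Delta+\delta$ and $a_e\le\delta$ for all $e\ge E$. Put $c=\theta+\Delta+2\delta$. We have
$$r_{e+1}=r_e-a_e\{R(P_e)-R(P_es_e)\}.$$
So for $e\ge E$ we always have $r_{e+1}\le r_e+\delta$. If moreover $r_e>c$, then $s_e>\theta+\delta$, and so $r_{e+1}\le r_e$.

Suppose that $r_e>c$ for every $e\ge E$. Realise all the stacks on one probability space: let $W_0=\emptyset$, and let $W_{e+1}$ be $W_es_e$ with probability $a_e$ and $W_e$ otherwise, using independent coins. Then $r_e=\mathbb ER(W_e)$.

Since $\sum a_e=\infty$, almost surely infinitely many scores are appended. By (2), each one appended from epoch $E$ onwards lowers $q\{R(W_e)\}$ by at least $\gamma\delta$. So $q\{R(W_e)\}\to-\infty$, and hence $R(W_e)\to0$, almost surely. Bounded convergence gives $r_e\to0$, contradicting $r_e>c$.

Thus $r_e\le c$ for some $e\ge E$. By the two bounds on $r_{e+1}$, the sequence never afterwards exceeds $c+\delta$. Letting $\delta\to0$ and using symmetry proves (S4).

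Finally, $|\rho_e^o(x)-r_e|\le\|f_e-f\|_\infty$. This gives $\Delta\le\eta+\alpha$, and then Theorem 5(a). Under the assumptions of Theorem 1 we have $\eta=\alpha=0$. We also have $s_e=R(P_e)$, so $\operatorname{err}(P_e)=0$ by induction. ∎

### S1.4 Theorem 2 (geometric convergence)

*Proof.* Every appended score is an exact risk, and the $e$th stack tested has depth at most $e-1$. This gives $\operatorname{err}(P_e)=0$ and $\operatorname{dep}(P_e)\le e$.

By Lemma S1, the verdict on $P$ is $\operatorname{sgn}\{R(P)-\theta\}$. If $f(x)=\theta$, then $\rho_e(x)=\theta$ for all $e$ and the claims are immediate. By symmetry, suppose that $f(x)>\theta$. The words $w_j$ are then those of the original algorithm, and $m\le\infty$ is the first index with $R(w_m)\le\theta$.

The rate is trivial for $e\le1$. For $e\ge2$, the incumbent $I$ is the result of $e-1$ tests. If $e-1\le m$, then $I=w_{e-2}$, and (S1) and (S2) give $d(I)\le(1-\kappa)^{e-2}$. Otherwise $e-m-2$ bisection steps have been made, and
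$$R(M_{a_+})\le\theta<R(I)=R(M_{a_-})\le R(w_{m-1}).$$
Hence $d(I)\le\min\{(1-\kappa)^{m-1},2^{-(e-m-2)}\}$. The exponents $m-1$ and $e-m-2$ sum to $e-3$, and $1/2\le1-\kappa$. In either case, therefore, $d(I)\le(1-\kappa)^{(e-3)/2}$. Since $\kappa\le1/128$,
$$|\rho_e(x)-\theta|\le d(I)+2^{-e}\le3(1-\kappa)^{e/2}.$$

If $m<\infty$, no deployed stack has depth above $m+1$. The values $a_-$ increase to a limit $a_*$. The law of the deployed word thus converges in total variation to that of $M_{a_*}$, and the law of $X_e(1)$ converges with it. ∎

### S1.5 Theorem 3 (learning from binary outcomes)

The protocol works in phases $k=2,3,\dots$. In phase $k$, put
$$h=4^{-k},\qquad\epsilon=8^{-k},\qquad\Lambda=\lceil3\log k\rceil,\qquad\text{so that }h^3=\epsilon^2=64^{-k}.$$

A *run* on a stack $Q$ collects outcomes under $Q$ in batches $i=1,2,\dots$. Batch $i$ has $n_i=\Lambda4^i$ fresh outcomes, with mean $m_i$. We set $m_0=1/2$. There are two kinds of run, each with a precision $\eta\in[\epsilon,h]$ which is a power of two.

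- $\operatorname{Est}(Q,\eta)$ continues up to the batch with $2^{-i}=\eta$, and returns that batch's mean.
- $\operatorname{Comp}(Q,z,\eta)$ returns $\operatorname{sgn}(z-m_i)$ after the first batch with $|z-m_i|>2^{-i}+2\eta$. It returns $0$ if this has not happened once the batch with $2^{-i}=\eta$ is complete.

> **Algorithm 3 (phase $k$).**
> 1. *Search.* Run Algorithm 2 at tolerance $h$, testing $P$ by $s=\operatorname{Est}(P,h)$ and $\sigma=\operatorname{Comp}(Ps,s,h)$. Call the result $S$.
> 2. *Locate $\theta$.* Put $z=\operatorname{Est}(S,\epsilon)$ and $t=z$. For $\eta=h,h/2,\dots,\epsilon$ in turn, repeat
> $$\sigma\leftarrow\operatorname{Comp}(St,z,\eta),\qquad t\leftarrow t-\sigma\eta,$$
> until $\sigma$ is zero or is opposite to the preceding verdict at this $\eta$.
> 3. *Bracket $\theta$.* Start from $w=\emptyset$. While $r=\operatorname{Est}(w,h)$ exceeds $t-3h$, append the score $\max(r,t+h)$ to $w$. Call the final word $w^-$. Construct $w^+$ likewise from $\emptyset$, appending $\min(r,t-h)$ while $r<t+3h$.
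> 4. *Calibrate.* Let $A^\pm$ be the mixtures of $w^+$ and $w^-$ whose risks, computed from the final estimates in step 3, are $t\pm3h$. Put $z^\pm=\operatorname{Est}(A^\pm,\epsilon)$. For $|u-t|\le h$, let $A(u)$ be the mixture of $A^+$ and $A^-$ whose risk, computed from $z^\pm$, is $u$. Output $t$ and $A(\cdot)$.
>
> Abandon the phase if it would need more than $k^2$ runs or a score outside $[0,1]$, or if $z^+<t+h$ or $z^->t-h$.
>
> *Deployment.* Let $\bar t,\bar A$ be the output of phase $k-1$. While collecting batch $i$ of a run on $Q$, deploy $\lambda Q+(1-\lambda)\bar A(u)$ in every epoch, where
> $$\lambda=\min\Big\{\frac12,\ 2^i\epsilon,\ \frac h{|m_{i-1}-\bar t|}\Big\},\qquad u=\bar t-\frac\lambda{1-\lambda}(m_{i-1}-\bar t). \tag{S5}$$
> An outcome joins the batch when this coin selects $Q$. If there is no output from phase $k-1$, deploy $Q$ itself, so that $\lambda=1$.

In (S5) we read $h/0$ as $\infty$. We have $|u-\bar t|\le2h$, while $\bar A$ is defined up to distance $4h$ from $\bar t$, so the deployment is well defined. Every phase ends almost surely, since $\lambda>0$ and a phase has at most $3k^3$ batches.

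*Proof of Theorem 3.* All implied constants depend only on $\kappa$.

**Good phases.** Call a batch *good* if $|m_i-R(Q)|\le2^{-i}$ and it lasts at most $\lceil4n_i/\lambda\rceil$ epochs. Given the past, its outcomes are independent Bernoulli variables with mean $R(Q)$. By Hoeffding's inequality, the first condition fails with probability at most $2\exp(-2\Lambda)$.

The second condition fails only if a binomial variable with mean $\mu\ge4n_i\ge16\Lambda$ falls below $\mu/2$. By Chernoff's bound, this has probability at most $\exp(-\mu/8)\le\exp(-2\Lambda)$.

So phase $k$ contains a bad batch with probability at most $3k^3\cdot3k^{-6}$, which is summable. Almost surely, all batches in all sufficiently late phases are good. We now consider such a phase, with $k$ large.

If $|z-R(P)|\le\eta$, the verdict of $\operatorname{Comp}(Ps,z,\eta)$ satisfies (1), whatever the score $s$. Indeed, a non-zero verdict gives $\sigma D\ge|z-m_i|-\eta-2^{-i}>\eta$. A zero verdict gives $|D|\le3\eta+\eta+\eta$.

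**Step 1.** The tests are valid $h$-tests, so Lemma S2 applies. The step makes $O(k)$ runs, and $S$ is regular with $d(S)\le7h/\kappa$.

**Step 2.** We claim that each level $\eta$ begins with $|t-\theta|\le10\eta/\kappa$ and ends with $|t-\theta|\le5\eta/\kappa$. The first level begins with $|t-\theta|\le7h/\kappa+\epsilon$, as required.

By Lemma S1, a non-zero verdict equals $\operatorname{sgn}(t-\theta)$, so $t$ moves by $\eta$ towards $\theta$. The level therefore ends after at most $10/\kappa+2$ comparisons, and $|t-\theta|\le10\eta/\kappa$ throughout it. If it ends by a reversal, then $|t-\theta|\le\eta$. If it ends with a zero verdict, then $\kappa|t-\theta|\le5\eta$ because $S$ is regular. The claim follows by induction, and the final value satisfies
$$|t-\theta|\le5\epsilon/\kappa\le h/2. \tag{S6}$$
There are $k+1$ levels, and every stack $St$ used has score error at most $17h/\kappa$.

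**Step 3.** Consider the construction of $w^-$; that of $w^+$ is symmetric. By (S6), all appended scores exceed $\theta$, so risks decrease from $f(x)$.

Let $w$ be a non-final word, let $s$ be the score appended to it, and put $y=R(w)-\theta+6h$. Since $r>t-3h$, we have $y>h$, and so $w$ is regular. Also $0\le s-r<4h$, so $|s-R(w)|\le5h$. Finally,
$$s-\theta\ \ge\ \max(y-7h,\ h/2)\ \ge\ \tfrac1{15}(y-7h)+\tfrac{14}{15}\cdot\tfrac h2\ =\ \tfrac{y}{15}.$$
By Lemma S1, the next value of $y$ is at most $(1-\kappa/15)y$. Initially $y\le2$, so there are $O(k)$ words. Non-final words have $d(w)\le y+6h$, and the final word has $d(w)\le1$. Hence $\sum d(w)=O(1)$.

**Step 4.** We have $|R(A^\pm)-(t\pm3h)|\le h$. So $d(A^\pm)\le5h$, $z^+\ge t+h$ and $z^-\le t-h$. By linearity,
$$|R\{A(u)\}-u|\le\epsilon. \tag{S7}$$

In total, the phase makes $O(k)$ runs. Every score is either a batch mean or lies within $O(h)$ of $\theta$. So late phases are not abandoned. All the stacks they construct have score error $O(h)$ and depth $O(k)$.

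**Deployed risk.** Take $k$ large enough that the above also applies to phase $k-1$. By (S5), $\lambda m_{i-1}+(1-\lambda)u=\bar t$. Using $|m_{i-1}-R(Q)|\le2^{1-i}$, together with (S6) and (S7) for phase $k-1$, every epoch of phase $k$ has
$$|\rho_e^o(x)-\theta|\le\lambda2^{1-i}+8\epsilon+40\epsilon/\kappa=O(\epsilon),\qquad\operatorname{err}(P_e)=O(h),\qquad\operatorname{dep}(P_e)=O(k). \tag{S8}$$

**Length of a phase.** We have $|m_{i-1}-\bar t|\le2^{1-i}+d(Q)+40\epsilon/\kappa$. Since $\epsilon\le\min(h,2^{-i})$,
$$\frac1\lambda\le2+\frac{2^{-i}}\epsilon+\frac{|m_{i-1}-\bar t|}h=O\Big(\frac{2^{-i}}\epsilon+\frac{d(Q)}h\Big).$$
Multiplying by $n_i$ and summing over batches, a run of precision $\eta$ lasts
$$O\Big\{\Lambda\Big(\frac1{\eta\epsilon}+\frac{d}{\eta^2h}\Big)\Big\} \tag{S9}$$
epochs, with $d=d(Q)$.

For $\operatorname{Comp}(Q,z,\eta)$, the bound (S9) also holds with $d=|z-\theta|$, however far $Q$ overshoots. To see this, note that if batch $i\ge2$ is begun, then $|z-m_{i-1}|\le2^{1-i}+2\eta$. So $d(Q)\le|z-\theta|+6\cdot2^{-i}$, which is trivially true for $i=1$ as well. The extra term $6\cdot2^{-i}/h$ in $1/\lambda$ is $O(2^{-i}/\epsilon)$.

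We now sum (S9) over the runs of the phase.

- Steps 1 and 3 make $O(k)$ runs of precision $h$. By Lemma S2 and the analysis of step 3, these have $\sum d=O(1)$. They last $O[\Lambda\{k/(h\epsilon)+h^{-3}\}]$ epochs in total.
- The three estimates of precision $\epsilon$ have $d=O(h)$, and last $O(\Lambda\epsilon^{-2})$ epochs.
- The comparisons in step 2 have $d=O(h)$, and there are $O(1)$ per level. They last $O\{\Lambda\sum_\eta(\eta\epsilon)^{-1}\}=O(\Lambda\epsilon^{-2})$ epochs.

Since $k/(h\epsilon)=k\,32^k\le64^k$, phase $k$ lasts $O(64^k\log k)$ epochs.

**Conclusion.** The finitely many early phases take finite time. So every sufficiently late epoch $e$, lying in phase $k$, satisfies $e=O(64^k\log k)$. Also $e\ge64^{k-1}$, because phase $k-1$ contains a batch at least this large. Hence $k=O(\log e)$, and
$$\epsilon^2=h^3=64^{-k}=O(\log k/e)=O(\ell_e).$$
Substituting in (S8) completes the proof. ∎

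### S1.6 Theorem 4 (lower bounds)

Both families are indexed by $p\in[0.7,0.8]$, and we write $R_p$ for risk. In each family, the final state is a known function of the word carried out. The outcome probability at that state is either $p$, or $p-\frac12$, or does not depend on $p$. Call the state *informative* in the first two cases. Let $\pi(P)$ be the probability that $P$ ends in an informative state, and put $\pi_e=\pi(P_e)$.

Let $\mathcal F_e$ be generated by the history before epoch $e$ and the choice of $P_e$.

**Lemma S3.** *Let $a\in\{\frac12,\frac13\}$, and let $T_e$ be $\mathcal F_e$-measurable statistics. It is impossible that, for every $p$, almost surely for all large $e$,*
$$|T_e-p|\le\ell_e^a/40\qquad\text{and}\qquad\pi_e\le\ell_e^{1-2a}.$$

*Proof.* Suppose otherwise. Let $\delta_k=4^{-k-1}$, and draw $p=0.7+\sum_{k\ge1}\omega_k\delta_k$, where the digits $\omega_k\in\{0,1\}$ are independent and uniform. Let $\mathbb P$ be the joint law of $\omega$ and the data. Two possible values of $p$ which differ in one of their first $k$ digits are at least $2\delta_k/3$ apart.

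Let $e_k$ be the least $e\ge16$ with $\ell_e^a\le10\delta_k$. Then $\ell_{e_k}^a\sim10\delta_k$ and $\log\log e_k\sim\log k$. Define
$$B_k=\frac{3\log k}{100\,\delta_k^2},\qquad\tau_k=e_k\wedge\inf\Big\{n:\sum_{e\le n}\pi_e>B_k\Big\}.$$
These are bounded, non-decreasing stopping times, and $\sum_{e<\tau_k}\pi_e\le B_k$ always. Let $\hat\omega_k$ be the $k$th digit of the possible value of $p$ nearest to $T_{\tau_k}$, taking the smaller value in a tie.

Almost surely, for all large $n$,
$$\sum_{e<n}\pi_e\le2n\ell_n^{1-2a}=2\ell_n^{-2a}\log\log n .$$
So for all large $k$ we have $\tau_k=e_k$ and $|T_{\tau_k}-p|\le\delta_k/4$, and hence $\hat\omega_k=\omega_k$. We may therefore fix $K$ such that the decreasing events
$$E_k=\{\hat\omega_j=\omega_j\text{ for }K\le j\le k\}$$
all have probability at least $1/2$.

For $k>K$, let $\mathbb Q_k$ be the joint law in which $\omega$ is still uniform, but the data are generated with its $k$th digit flipped. By symmetry of the prior, $\mathbb Q_k(E_k)=\mathbb P(E_{k-1}\setminus E_k)$.

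For $u,v\in[0.2,0.8]$, the Bernoulli divergence satisfies $\operatorname{kl}(u,v)\le(u-v)^2/\{v(1-v)\}\le7(u-v)^2$. Only informative outcomes contribute to the divergence between $\mathbb P$ and $\mathbb Q_k$. By the chain rule, this divergence, restricted to $\omega$ and $\mathcal F_{\tau_k}$, is at most $7\delta_k^2B_k=0.21\log k$.

The event $E_k$ is determined by $\omega$ and $\mathcal F_{\tau_k}$. Data processing and the inequality $\operatorname{kl}(u,v)\ge u\log(1/v)-\log2$ give
$$\tfrac12\log\frac1{\mathbb Q_k(E_k)}\le0.21\log k+\log2 .$$
Thus $\mathbb P(E_{k-1}\setminus E_k)\ge k^{-0.42}/4$. These events are disjoint but the lower bounds have infinite sum, a contradiction. ∎

*Proof of Theorem 4(a).* For the family $\mathcal A$, take $\Xi=\mathbb Z\setminus\{0\}$ and $x=1$. Let
$$f(1)=p,\qquad f(-1)=p-\tfrac12,\qquad \operatorname{logit}f(\xi)=\xi\ \text{ for }|\xi|\ge2.$$
A score above $\frac12$ sends every positive state to $-1$, and every negative state $\xi$ to $\xi-1$. A score below $\frac12$ sends every negative state to $1$, and every positive state $\xi$ to $\xi+1$. The score $\frac12$ does nothing. The function $\operatorname{logit}f$ increases by more than $\frac12$ between neighbouring states, so Assumption 1 holds. The informative states are $\pm1$.

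We claim that $\operatorname{err}(P)\le0.1$ implies $\pi(P)\ge0.1$, by induction on the construction of $P$. The claim holds for $\emptyset$, and is preserved by mixing and by appending $\frac12$.

If $s>\frac12$ is appended to $P$, then $R_p(P)>0.4$. Negative states have risk at most $0.3$, so $P$ gives mass at least $0.1$ to positive states, and all this mass moves to $-1$. If $s<\frac12$ is appended, then $R_p(P)<0.6$. Positive states have risk at least $0.7$, so mass at least $0.1$ moves to $1$. This proves the claim.

The map $p'\mapsto R_{p'}(P_e)$ is a known affine function with slope $\pi_e$. Let $T_e\in\mathbb R$ be the point at which it equals $\frac12$, with $T_e=0$ if $\pi_e=0$. Whenever $\operatorname{err}(P_e)\le0.1$, we have
$$|T_e-p|\le10\,|\rho_e^o(x)-\tfrac12|.$$
If (a) failed, these statistics would contradict Lemma S3 with $a=\frac12$. ∎

*Proof of Theorem 4(b) and (c).* For the family $\mathcal B$, take $\Xi=(0,1)\cup\{2\}$ and $x=2$. Let $f(2)=p$, and $f(\xi)=\xi$ otherwise. With $c(s)=1-|s-\frac12|/4$, define for $\xi\in(0,1)$
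$$g(s,\xi)=\begin{cases}c(s)\,\xi,&s\ge\frac12,\\ 1-c(s)(1-\xi),&s<\frac12.\end{cases}$$
Let $g(s,2)$ be $g(s,0.7)$ if $s>\frac12$, be $2$ if $s=\frac12$, and be $g(s,0.8)$ if $s<\frac12$. Each action moves $\operatorname{logit}f$ in the required direction by at least $-\log c(s)\ge|s-\frac12|/4$, so Assumption 1 holds. The only informative state is the untreated state $2$, and
$$R_p(P)=R_{0.7}(P)+\pi(P)(p-0.7).$$

Fix $p$ and $h\ge0$, and put $y(P)=R_{0.7}(P)-\frac12+h$. We claim that every stack with score error at most $h$ in system $p$ satisfies
$$y(P)\ge\max\{\pi(P)/10,\ 2^{-\operatorname{dep}(P)}/5\}. \tag{S10}$$
This holds for $\emptyset$, since $y(\emptyset)\ge1/5$, and it is preserved by mixing. Appending $s\le\frac12$ does not decrease $y$ and does not increase $\pi$.

If $s>\frac12$ is appended, then $\pi(Ps)=0$. By the induction hypothesis,
$$s-\tfrac12\le R_p(P)+h-\tfrac12\le y(P)+\pi(P)/10\le2y(P).$$
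Since $R_{0.7}(Ps)=c(s)R_{0.7}(P)\ge R_{0.7}(P)-(s-\frac12)/4$, we obtain $y(Ps)\ge y(P)/2$. This proves (S10).

Taking $h=\operatorname{err}(P_e)$ and using $R_p\ge R_{0.7}$ gives
$$|\rho_e^o(x)-\tfrac12|+\operatorname{err}(P_e)\ge\max\{\pi_e/10,\ 2^{-\operatorname{dep}(P_e)}/5\}, \tag{S11}$$
which includes (c).

Suppose that (b) fails. Then for every $p$, almost surely for all large $e$, the left side of (S11) is at most $\ell_e^{1/3}/40$. So $\pi_e\le\ell_e^{1/3}<1$, and $P_e$ must contain a score.

Some score in $P_e$ is then appended to a sub-stack containing no scores, and such a sub-stack has risk $p$. Let $T_e$ be the first such score in the expression for $P_e$, with $T_e=0$ if there is none. For all large $e$,
$$|T_e-p|\le\operatorname{err}(P_e)\le\ell_e^{1/3}/40.$$
This contradicts Lemma S3 with $a=\frac13$. ∎

### S1.7 Theorem 5(b) (gradual drift)

*Proof.* Divide time into blocks of $2N$ epochs. In each block, run Algorithm 2 afresh at tolerance $\eta$. A test of $P$ takes two epochs, in which we estimate the risks of $Q=P$ and $Q=Ps$ by deploying $(1-\eta)I+\eta Q$. Here $I$ is the stack returned in the previous block, or $\emptyset$ in the first. The verdict is formed as described after (1). In any spare epochs, deploy $I$.

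Fix a block, and let $R$ denote risk under the function $f_e$ of its first epoch. During this block and the next, the current risk of any stack differs from $R$ by at most $4Nv\le\eta/2$.

All estimates made in the block are therefore within $\eta$ of $R$, and Lemma S2 applies to $R$. The search ends within the block and returns a stack $S$ with $|R(S)-\theta|\le7\eta/\kappa$. Throughout both blocks, every stack it constructs has depth at most $N$ and current score error at most $3\eta/2$.

In the next block, $S$ is deployed with weight at least $1-\eta$. Hence
$$|\rho_e^o(x)-\theta|\le7\eta/\kappa+\eta/2+\eta\le8\eta/\kappa .$$
Applying this to every block proves the result. ∎
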